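# On the Information Retained by Simplified Belief Networks

Claude

*Autonomous unpublished manuscript*

A belief network with a restricted structure retains only part of the total correlation of the distribution that it approximates. We determine how small this part can be, for finite-valued variables and for every class of directed acyclic graphs (dags) that is closed under relabeling and subgraphs and contains the arcless graphs. Let $k$ be the largest integer such that the class contains all dags of depth at most $k$. If $1\le k<\infty$, the worst-case fraction retained by the best member of the class is $(k+o(1))/\ln n$ for arbitrary distributions on $n$ variables. It is $(k+o(1))/\ln d$ for networks of any size with at most $d$ parents per node. In both statements the approximating network may use large parent sets. If $k=0$, as for polytrees, the first fraction is $O(1/n)$ and the second is zero for large $d$. For simple graphs the first fraction is exactly $1/(1+\frac12+\dots+\frac1{n-1})$, and the second becomes exactly $1/d$ when the approximating graph is limited to any fixed number $D\ge d$ of parents. These results answer a question of de Campos and Huete.

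## I. INTRODUCTION

A belief network describes a joint distribution through a dag and one conditional table for each node [1]. Since unrestricted networks are expensive to learn and to use, it is common to fix a class of simplified structures beforehand and to approximate the distribution within it. The usual measure of quality is the gain in expected log-likelihood over the model in which all variables are independent. An exact representation gains the *total correlation* of the distribution, and a simplified one gains some fraction of it.

Most of the literature concerns the search for the best member of a given class. Chow and Liu [2] solved this problem for trees. Dasgupta [3] compared their solution with the best polytree. Karger and Srebro [4] gave approximation algorithms for bounded treewidth, and Ziegler [5] did so for a bounded number of parents. These guarantees do not say how much was lost by choosing the class in the first place.

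This question arises naturally for *simple graphs*, in which two nodes are joined by at most one directed path. Geiger, Paz and Pearl [6] showed how to recover them. De Campos and Huete [7] showed that independence tests of orders zero and one suffice when the model is isomorphic to such a graph. They closed by asking how well simple graphs approximate general dags, and they expected an improvement over singly connected networks.

We answer their question and place the answer within a classification of all classes closed under subgraphs. For a class other than that of all dags, the worst-case fraction on $n$ variables is of order $1/\log n$, of order $1/n$, or eventually zero. The first case occurs exactly when the class contains the two-layer graphs, all of which are simple. Its leading constant is then an integer, determined by the complete multipartite dags in the class, much as in the Erdős–Stone theorem [8]. Thus simple graphs are better than polytrees by an unbounded factor, and no other proper class of this kind improves on them by more than a constant factor.

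Several earlier ideas are used. The largest divergence from a model has been studied for other families [9]. Averages of entropies over random subsets go back to Han [10]. They have recently served to analyze random layered approximations in masked diffusion sampling [11, 12], where geometric layer sizes and a factor $\log n$ also appear. Our positive results use the same averaging, together with an inequality that replaces $n$ by the number of parents. Srebro [13] encoded combinatorial weights by biased parities, and the covering problem to which these lead us extends unique coverage [14]. To our knowledge, the classification and the exact constants are new.

Section II fixes the notation, and Section III defines the quantities that we study. Section IV contains the classification. Section V gives exact bounds for simple graphs. Section VI treats approximations with small tables and presents two algorithms. Section VII lists what remains open. The proofs are collected in the Appendix.

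## II. PRELIMINARIES

Let $U$ be a set of $n\ge2$ finite-valued variables with joint distribution $P$. We write $H$ for entropy and $MI$ for mutual information, with natural logarithms.

In a dag $G$ on $U$, the parent set of $x$ is $\Pi_G(x)$, and $\{x\}\cup\Pi_G(x)$ is the *family* of $x$. A *root* is a node without parents. The *in-degree* of $G$ is the largest size of a parent set. Its *depth* is the largest number of arcs in a directed path. A dag of depth at most one is a *two-layer graph*. Every node counts as its own ancestor.

Among the distributions that factorize according to $G$, the closest to $P$ in Kullback–Leibler divergence is $P_G=\prod_x P(x\mid\Pi_G(x))$. We call $G$ an *I-map* of $P$ if $P_G=P$.

**DEFINITION 1.** *The total correlation of $P$ and the weight of $G$ are*
$$C=\sum_{x}H(x)-H(U),\qquad W(G)=\sum_x MI(x;\Pi_G(x)).$$

Expanding the logarithm of $P_G$ gives the standard identity
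$$KL(P\,\|\,P_G)=C-W(G).$$
So, when $C>0$, the fraction of the total correlation retained by $G$ is $W(G)/C$. By the chain rule, every ordering of $U$ satisfies
$$C=\sum_x MI(x;\text{the variables preceding }x).\tag{1}$$
We shall also use the expected code length $L(G)=\sum_xH(x\mid\Pi_G(x))=\sum_x H(x)-W(G)$, which is the criterion of Ref. 3.

**DEFINITION 2 (Simple Graph [6, 7]).** *A dag is simple if distinct parents of the same node always have disjoint sets of ancestors.*

Polytrees and two-layer graphs are simple. A simple graph has no three pairwise adjacent nodes.

## III. SIMPLIFIED CLASSES: DEFINITIONS AND BASIC RESULTS

**DEFINITION 3.** *A class is a collection $\mathcal G$ of dags that contains all arcless dags and is closed under relabeling and under deletion of nodes and arcs. Its layer number $k(\mathcal G)$ is the supremum of the integers $k$ such that $\mathcal G$ contains every dag of depth at most $k$.*

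Closure under arc deletion costs nothing, because deleting arcs cannot increase the weight.

Let $T(r,R)$ be the dag with $r$ layers of $R$ nodes each and all arcs from earlier to later layers. A dag has depth at most $k$ exactly when it is a subgraph of some $T(k+1,R)$. Hence, if $k(\mathcal G)=k$ is finite, there is an $R\ge2$ such that no member of $\mathcal G$ contains $T(k+2,R)$ as a subgraph. Some examples are:

- Polytrees, planar dags, and dags of bounded treewidth or bounded in-degree have layer number $0$.
- Two-layer graphs, simple graphs and triangle-free dags have layer number $1$.
- Dags with at most $\omega$ pairwise adjacent nodes have layer number $\omega-1$.
- Only the class of all dags has infinite layer number.

**DEFINITION 4.** *The loss factor of $\mathcal G$ on a distribution with $C>0$ is $C/\max_G W(G)$, where $G$ ranges over the members of $\mathcal G$ with node set $U$. We define:*

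1. *$\alpha_{\mathcal G}(n)$, its supremum over all distributions on $n$ variables;*
2. *$\beta_{\mathcal G}(d)$, its supremum over all distributions, on any number of variables, that have an I-map of in-degree at most $d$;*
3. *$\gamma_{\mathcal G}(d,D)$, the same supremum as in 2 when $G$ must also have in-degree at most $D$.*

These are the reciprocals of the worst-case retained fractions, and they may be infinite. A complete dag is an I-map of every distribution, so
$$\alpha_{\mathcal G}(d+1)\le\beta_{\mathcal G}(d).\tag{2}$$

Most of our lower bounds come from a covering problem.

**DEFINITION 5.** *A dag $G$ captures a set $F$ of at least two nodes if some $x\in F$, called the head, satisfies $F\setminus\{x\}\subseteq\Pi_G(x)$. For a probability distribution $\mu$ on such sets, $\mu(G)$ is the probability of the sets captured by $G$.*

By acyclicity, a captured set has only one head.

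**PROPOSITION 1.** *For every such $\mu$ there are strictly positive distributions $P_\varepsilon$ on binary variables for which $W(G)/C\to\mu(G)$ as $\varepsilon\to0$, for all dags $G$ on $U$. If $\mu$ is concentrated on the families of a dag $G_0$, they can be chosen with $G_0$ as an I-map.*

The dependences in these distributions are weak. If we allow larger ranges, however, we can take $M$ independent replicas of the whole distribution and merge the replicas of each variable. This multiplies $C$ and every weight by $M$, so the same fractions occur with arbitrarily large total correlation.

## IV. THE CLASSIFICATION OF SIMPLIFIED CLASSES

A node of a sparse network may have very many children. Even so, what the other variables say about it survives, up to a constant factor, the random erasure of a proportion $1/(d+1)$ of them.

**PROPOSITION 2.** *Let $P$ have an I-map of in-degree at most $d$, and let $S$ contain each variable other than $x$ independently with probability $p$. Then*
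$$E\,MI(x;S)\ge p^d\,MI(x;U\setminus\{x\}).$$

We now assign the variables to layers at random and make each one a child of all variables in earlier layers. Proposition 2 implies that only about $\ln d$ scales of layer size matter, however large $n$ is.

**PROPOSITION 3.** *Let $P$ have an I-map of in-degree at most $d$. For every $k\ge1$ there is a dag $G$ of depth at most $k$ with*
$$C\le\Big(1+\frac{2+\ln(k(d+1))}{k}\Big)W(G).$$
*For $k=1$ the factor can be replaced by $2+\ln(d+1)$.*

A class with layer number $k$ may also contain graphs of great depth, and cliques with many more than $k+1$ nodes. The next result shows that these cannot improve the leading term.

**PROPOSITION 4.** *Fix $k\ge1$ and $R\ge2$. For all large $n$ there is a distribution $\mu$ such that every dag $G$ on $U$ that does not contain $T(k+2,R)$ satisfies*
$$\mu(G)\le\frac{k+O(1/\ln n)}{\ln n-O(\ln\ln n)}.$$
*The implied constants depend only on $k$ and $R$.*

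Excluding even one two-layer graph has a much larger effect.

**PROPOSITION 5.** *If $T(2,R)\notin\mathcal G$, with $R\ge 2$, then $\alpha_{\mathcal G}(n)\ge(n-R)/(R^2-1)$ and $\beta_{\mathcal G}(R+1)=\infty$. For singly connected graphs, already $\beta(2)=\infty$.*

These propositions give our main result.

**THEOREM 1.** *Let $\mathcal G$ be a class with layer number $k$. With implied constants depending only on $\mathcal G$:*

1. *If $k=\infty$, then $\alpha_{\mathcal G}=\beta_{\mathcal G}=1$.*
2. *If $1\le k<\infty$, then*
$$\alpha_{\mathcal G}(n)=\frac{\ln n}{k}+O(\ln\ln n),\qquad \beta_{\mathcal G}(d)=\frac{\ln d}{k}+O(\ln\ln d).$$
3. *If $k=0$, then $\beta_{\mathcal G}(d)=\infty$ for all large $d$. Moreover, $\alpha_{\mathcal G}(n)=\Theta(n)$ if the in-degrees in $\mathcal G$ are unbounded, and $\alpha_{\mathcal G}(n)=\infty$ for all large $n$ otherwise.*

*The same statements hold if only strictly positive distributions on binary variables are considered.*

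**COROLLARY 1.** *We have $\beta_{\mathcal G}(d)<\infty$ for every $d$ if, and only if, $\mathcal G$ contains all two-layer graphs.*

Networks of diseases and findings, a motivating example of simple graphs in Ref. 7, therefore form the unique smallest class that approximates all networks of each fixed in-degree within a factor independent of their size.

## V. EXACT BOUNDS FOR SIMPLE GRAPHS

Let $\mathcal S$ be the class of simple graphs. For $0\le s<n$, let $h_s$ be the average of $H(x\mid S)$ over all $x\in U$ and all $S\subseteq U\setminus\{x\}$ of size $s$. The worst case for $\mathcal S$ is determined by this sequence.

**PROPOSITION 6.**

1. *Every distribution satisfies $H(U)=\sum_sh_s$. For each $s$, some two-layer graph has $L(G)\le sh_0+(n-s)h_s$.*
2. *Let $1=h_0\ge h_1\ge\dots\ge h_{n-1}\ge0$ be rational. For some $q$ there is a distribution on $q$-valued variables such that, in units of $\ln q$, $H(x\mid S)=h_{|S|}$ whenever $x\notin S$. For this distribution, every simple graph has $L(G)\ge\min_s\,[sh_0+(n-s)h_s]$.*

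We can now optimize under each of the three usual criteria. Write $\eta_m=1+\frac12+\dots+\frac1m$.

**THEOREM 2.**

1. *For $n\ge2$ and $d\ge1$,*
$$\alpha_{\mathcal S}(n)=\eta_{n-1},\qquad \eta_d\le\beta_{\mathcal S}(d)\le2+\ln(d+1).$$
2. *If every variable has at most $q$ values, some simple graph has $KL(P\|P_G)\le(n/e)\ln q$. For each $n\ge3$ there are a $q$ and a distribution for which all simple graphs have divergence at least $(n/e-2)\ln q$.*
3. *The supremum of $\min_{G\in\mathcal S}L(G)/H(U)$, over distributions on $n$ variables with $H(U)>0$, is $(1+o(1))\sqrt{n/2}$.*

The extremal examples in this theorem use ranges that grow with $n$ or $d$.

For comparison, take $h_s=1$ for $s<j$ and $h_s=0$ otherwise. A polytree has at most $(n-1)/j$ nodes with $j$ or more parents, and only these contribute to its weight. The choices $j=\lceil n/2\rceil$, $j=\lceil\sqrt n\rceil$ and $j=2$ show, respectively, that polytrees may have loss factor at least $\lfloor n/2\rfloor$, divergence $(n-O(\sqrt n))\ln q$, and code length at least $nH(U)/4$. The improvement expected in Ref. 7 thus holds under all three criteria.

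## VI. THE APPROXIMATION ALGORITHMS

The layered graphs above have large parent sets. We now ask for approximations whose tables are comparable in size to those of the original network. Suppose first that the network is known.

**Splitting Algorithm**

The input is a dag $G_0$ of in-degree at most $d$, where $d\ge1$.

1. Visit the nodes in a topological order, and give each node $x$ one of $d$ colors:
   - (a) If some color is absent from the parents of $x$, use such a color.
   - (b) Otherwise, use the color of the earliest parent of $x$.
2. For each color $i$, let $G_i$ consist of all the nodes and of the arcs of $G_0$ that enter nodes of color $i$.
3. Return the $G_i$ of largest weight.

**PROPOSITION 7.** *Every $G_i$ is simple, and $\sum_{i=1}^dW(G_i)=W(G_0)$.*

As an example, let $d=2$ and $U=\{1,\dots,7\}$. Let node 2 have parent 1, let each $j\in\{3,\dots,6\}$ have parents $j-2$ and $j-1$, and let node 7 have parents 2 and 4. Nodes 1 and 2 receive different colors. Rule (b) gives the first color to 3 and 5 and the second to 4 and 6, and rule (a) gives the first color to 7. Then $G_1$ consists of $1\to3\leftarrow2$, $3\to5\leftarrow4$ and $2\to7\leftarrow4$. It is simple but not singly connected.

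The algorithm only deletes arcs. One might hope to do better by reversing arcs or by adding new ones, but in the worst case this requires very large parent sets.

**PROPOSITION 8.** *For all $d\ge1$ and $K\ge2$ there are a dag of in-degree $d$ with fewer than $2K^d$ nodes, and a distribution $\mu$ on its families, with the following property. Every dag $G$ with in-degree at most $D$ and at most $\omega$ pairwise adjacent nodes satisfies*
$$\mu(G)\le\frac{\omega-1}{d}+\frac DK.$$

**THEOREM 3.** *Let $D\ge d\ge1$. Then*
$$\gamma_{\mathcal S}(d,D)=d.$$
*If $1\le k(\mathcal G)<\infty$, the largest clique size $\omega$ in $\mathcal G$ is finite, and*
$$\frac d{\omega-1}\le\gamma_{\mathcal G}(d,D)\le d+1.$$
*The lower bounds hold for strictly positive binary distributions, even if $D$ is allowed to grow as $o(n^{1/d})$.*

If $P$ is isomorphic to a dag of in-degree at most $d$, exact independence tests of order at most $d$ identify an equivalent dag [15], and the Splitting Algorithm then attains the optimal factor. Without any assumption on $P$, we can use the following procedure.

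**Learning Algorithm**

The input consists of estimates of $MI(x;S)$ for all $x$ and all $S\subseteq U\setminus\{x\}$ with $|S|\le d$.

1. For each $x$, choose a set $S_x$ with the largest estimate $w_x$.
2. Link each $x$ to the members of $S_x$, and properly color the resulting undirected graph with $2d+1$ colors.
3. Choose the color class with the largest sum of the $w_x$. Give each of its nodes $x$ the parent set $S_x$, and make all other nodes roots.

**PROPOSITION 9.** *Step 2 can be performed in polynomial time, and the output $G$ is a two-layer graph of in-degree at most $d$. If all estimates have error at most $\varepsilon$, then every dag $G_0$ of in-degree at most $d$ satisfies*
$$W(G)\ge\frac{W(G_0)}{2d+1}-2n\varepsilon.$$

Three comments are in order:

- The algorithm uses $O(n^{d+1})$ tables, each involving at most $d+1$ variables.
- For fixed $d$, $\varepsilon$ and range size, $O(\log(n/\delta))$ observations give the required accuracy with probability $1-\delta$. This follows from Hoeffding's inequality and the uniform continuity of entropy.
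- A factor of order $d$ was known when the output may be any dag of in-degree $d$ [5]. Here the output is simple, and for such outputs Theorem 3 rules out any factor below $d$.

## VII. CONCLUDING REMARKS

The layer number governs the worst-case information retained by a class of simplified networks. Simple graphs lie in the best regime available to a proper class. Their loss factor on networks with $d$ parents is $\ln d+O(1)$ with unrestricted tables, and exactly $d$ with parent sets of any fixed size $D\ge d$. For polytrees it is already infinite when $d=2$.

The upper bounds on $\alpha$, $\beta$ and $\gamma$ use only the chain rule and the nonnegativity of conditional mutual information. They therefore apply to other submodular measures of uncertainty, such as the differential entropy of nonsingular Gaussian variables.

We have not determined the exact value of $\beta_{\mathcal S}(d)$, nor whether the terms $O(\ln\ln n)$ and $O(\ln\ln d)$ in Theorem 1 are necessary. It also remains open whether the factor $2d+1$ of the Learning Algorithm can be lowered to $d$ in polynomial time.

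## APPENDIX

### Proof of Proposition 1

Let the variables take values $\pm1$. Let $\chi_F$ be the product of the variables in $F$, and put $a_F=\sqrt{\mu(F)}$, with $a_F=0$ for $|F|\le1$. In general, take
$$P_\varepsilon=2^{-n}\Big(1+\varepsilon\sum_Fa_F\chi_F\Big).$$
If $\mu$ is concentrated on the families of $G_0$, take instead the network on $G_0$ in which the node with family $F$ has the table $(1+\varepsilon a_F\chi_F)/2$. Both distributions are strictly positive for small $\varepsilon$.

In either case the marginal on $S$ is $2^{-|S|}(1+f)$, where $f=\varepsilon\sum_{F\subseteq S}a_F\chi_F+O(\varepsilon^2)$ has mean zero under the uniform distribution. The $\chi_F$ are orthonormal, and $(1+f)\ln(1+f)=f+f^2/2+O(f^3)$. Therefore
$$|S|\ln2-H(S)=\frac{\varepsilon^2}2\sum_{F\subseteq S}\mu(F)+O(\varepsilon^3).$$
It follows that $C=\varepsilon^2/2+O(\varepsilon^3)$ and
$$MI(x;S)=\frac{\varepsilon^2}2\sum_{F:\ x\in F\subseteq S\cup\{x\}}\mu(F)+O(\varepsilon^3).$$
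Put $S=\Pi_G(x)$ and sum over $x$. Each captured set is counted once, so $W(G)=\varepsilon^2\mu(G)/2+O(\varepsilon^3)$. ■

There are finitely many dags on $U$. Hence the loss factor of a class on $P_\varepsilon$ tends to $1/\max_G\mu(G)$.

### Proof of Proposition 2

Order the variables topologically in the I-map, whose parent sets we denote by $\Pi$. Let $B(y)$ be the set of predecessors of $y$. Then $H(y\mid A)=H(y\mid\Pi(y))$ whenever $\Pi(y)\subseteq A\subseteq B(y)$.

For any $S\subseteq U\setminus\{x\}$, the chain rule gives
$$MI(x;S)=MI(x;S\cap B(x))+\sum_{y\in S,\ y\text{ after }x}MI(x;y\mid S\cap B(y)).\tag{3}$$
Take first $S=U\setminus\{x\}$. The first term is $c_x=MI(x;\Pi(x))$. The term of $y$ vanishes unless $y$ is a child of $x$, in which case it is
$$c_y=H(y\mid B(y)\setminus\{x\})-H(y\mid\Pi(y)).$$
Thus $MI(x;U\setminus\{x\})=c_x+\sum_yc_y$, where $y$ runs over the children of $x$.

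Now let $S$ be random. All terms of (3) are nonnegative. If $\Pi(x)\subseteq S$, the first term equals $c_x$. If $S$ contains the family of a child $y$ apart from $x$, the term of $y$ equals $H(y\mid S\cap B(y))-H(y\mid\Pi(y))$, which is at least $c_y$. Each of these conditions involves at most $d$ variables, so it has probability at least $p^d$. Taking expectations completes the proof. ■

### Proof of Proposition 3

Let $W^*$ be the largest weight of a dag of depth at most $k$. Give the variables independent labels, uniform on $[0,1]$, and let $S_t$ be the set of variables with label greater than $t$. Define
$$g(t)=\sum_xE\,MI(x;S_t\setminus\{x\}).$$
This function is nonincreasing. Apply (1) to the order of decreasing labels, and condition each term on the label of $x$. This gives $C=\int_0^1g(t)\,dt$.

Choose thresholds $1\ge t_1>\dots>t_k>t_{k+1}=0$. Make the members of $S_{t_1}$ roots, and give the parent set $S_{t_i}$ to each variable with label in $(t_{i+1},t_i]$. This dag has depth at most $k$. The label of $x$ is independent of $S_t\setminus\{x\}$, so computing the expected weight yields
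$$\sum_{i=1}^k(t_i-t_{i+1})\,g(t_i)\le W^*.\tag{4}$$
The same construction with one threshold gives $t\,g(t)\le W^*$ for all $t$.

By Proposition 2, $g(t)\ge(1-t)^dg(0)$. At $t=1/(d+1)$ we have $(1-t)^d\ge1/e$, and hence
$$g(0)\le e(d+1)W^*.\tag{5}$$
Consequently
$$C\le W^*\int_0^1\min\{e(d+1),1/t\}\,dt=(2+\ln(d+1))W^*,$$
which is the assertion for $k=1$.

For general $k$, put $a=1/(ek(d+1))$ and $b=a^{-1/k}$. For $\theta\in[0,1]$, use the thresholds $t_i=b^{-(i-1+\theta)}$, $1\le i\le k$. They satisfy $t_i-t_{i+1}\ge(1-1/b)t_i$. Integrating (4) over $\theta$ gives
$$\frac{1-1/b}{\ln b}\int_a^1g(t)\,dt\le W^*.$$
Now $\ln b/(1-1/b)=\ln b+\ln b/(b-1)\le\ln b+1$. Also, (5) gives $\int_0^ag\le W^*/k$. Thus $C\le(1+\ln b+1/k)W^*$, which is the stated bound. ■

### Proof of Proposition 4

We combine the random-order proof of the Caro–Wei bound [16] with the convexity argument behind Erdős's theorem on complete multipartite hypergraphs [17]. The latter is the following lemma.

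**LEMMA 1.** *Let $\lambda$ be a probability distribution on $U$, and let $\mathcal T\subseteq U^r$ have probability $\delta$ under $\lambda^r$. Draw $r$ groups of $R$ nodes, all independently from $\lambda$. With probability at least $\delta^{R^r}$, every tuple whose $i$th entry comes from the $i$th group, for each $i$, belongs to $\mathcal T$.*

*Proof.* Let $\delta_i$ be the corresponding probability when the first $i$ groups have $R$ draws and the others have one, so that $\delta_0=\delta$. Condition on all groups except the $i$th, and let $p$ be the probability that a single draw for that group makes all tuples belong to $\mathcal T$. Then $\delta_i=Ep^R\ge(Ep)^R=\delta_{i-1}^R$. ■

*The distribution.* Put
$$r=k+2,\quad \omega=rR,\quad J=\lceil(\ln n)^{R^r}\rceil,\quad N=\lfloor n/J\rfloor,\quad \Lambda=\sum_{j=2}^N\frac1j .$$
Assume that $n$ is large enough to have $J\ge2r$ and $N\ge2$. Note that $\Lambda=\ln n-O(\ln\ln n)$. Define $\mu$ by choosing a size $j\in\{2,\dots,N\}$ with probability $1/(j\Lambda)$, and then a uniformly random set of that size.

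Let $G$ be a dag without $T(r,R)$. It has no $\omega$ pairwise adjacent nodes, since these, taken in topological order, would contain $T(r,R)$.

*Records.* Order $U$ uniformly at random. Call $x$ a *record* if every node before it is one of its parents. Let $m_x=n-|\Pi_G(x)|$ be the number of nonparents of $x$, including $x$ itself. Then $x$ is a record with probability $1/m_x$. The records are pairwise adjacent, so there are fewer than $\omega$ of them, and
$$\sum_x1/m_x\le\omega.\tag{6}$$

Let $X$ count the records in positions $2,\dots,N$. Position $j$ holds a record exactly when the set of the first $j$ nodes is captured and its head comes last. Given a captured set, its head comes last with probability $1/j$. Hence
$$\Lambda\,\mu(G)=EX\le k+\omega\Pr(X>k).\tag{7}$$

*Comparison with a product measure.* Let $\mathcal T$ be the set of tuples $(x_1,\dots,x_r)$ with $x_i\to x_j$ in $G$ for all $i<j$. If $X>k$, then for some tuple in $\mathcal T$ the following event occurs: its nodes are records at positions $1=j_1<j_2<\dots<j_r\le N$. Put $\nu(x)=1/\max\{m_x,J\}$. We claim that, for a fixed tuple, this event has probability at most $4^r\prod_i\nu(x_i)$.

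Fix the positions as well. The tuple occupies them with probability at most $(2/n)^r$. Given this, reveal the other positions from left to right. Consider a position strictly between $j_{i-1}$ and $j_i$, and suppose that the event has not yet been contradicted. Then no nonparent of $x_i$ outside the tuple has appeared. So the node revealed is a parent of $x_i$ with probability at most $1-(m_{x_i}-r)_+/n$, where $z_+=\max\{z,0\}$.

Now sum over the lengths of the $r-1$ gaps. The gap before $x_i$ contributes a factor at most
$$\sum_{l=0}^{N-1}\Big(1-\frac{(m_{x_i}-r)_+}{n}\Big)^l\le2n\,\nu(x_i).$$
Indeed, the sum is always at most $N\le n/J$, and if $m_{x_i}>J\ge2r$ it is at most $n/(m_{x_i}-r)\le2n/m_{x_i}$. Since also $1\le2n\,\nu(x_1)$, the claim follows.

Let $Z=\sum_x\nu(x)$. We have $Z\ge1$ because $\nu\ge1/n$, and $Z\le\omega$ by (6). Thus $\lambda=\nu/Z$ is a probability distribution whose values are at most $1/J$. Summing the claim over $\mathcal T$ gives
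$$\Pr(X>k)\le(4\omega)^r\delta,\qquad\text{where }\delta=\lambda^r(\mathcal T).$$

*Conclusion.* If the event of Lemma 1 occurred with all $\omega$ draws distinct, then $G$ would contain $T(r,R)$. The probability that some draw is repeated is at most $\omega^2/J$. Therefore $\delta^{R^r}\le\omega^2/J$, and so $\delta\le\omega^2/\ln n$. By (7), $\Lambda\,\mu(G)\le k+O(1/\ln n)$. ■

### Proof of Proposition 5

In a member of $\mathcal G$, any $R$ nodes have at most $R-1$ common children.

The first bound is trivial for $n\le R$. For $n>R$, let $\mu$ be uniform on the sets of size $R+1$. A captured set consists of $R$ nodes and a common child, so
$$\mu(G)\le(R-1)\binom nR\Big/\binom n{R+1}=\frac{R^2-1}{n-R}.$$
Proposition 1 gives the bound on $\alpha_{\mathcal G}$.

Next, let $G_0$ have $m$ roots and one child for each set of $R+1$ roots. Let $\mu$ be uniform on the families of these children. To each family captured by $G\in\mathcal G$, associate its head together with $R$ of its other members that are roots of $G_0$. These data determine the family, whether the head is a root of $G_0$ or not. The same count gives $\mu(G)\le(R^2-1)/(m-R)$. Letting $m$ grow, we obtain $\beta_{\mathcal G}(R+1)=\infty$.

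For singly connected $G$, use one child for each pair of roots. A captured family joins its two roots in $G$, either directly or through the child belonging to that pair. The captured pairs must therefore form a forest. Thus $\mu(G)\le(m-1)/\binom m2=2/m$, which tends to zero. ■

### Proof of Theorem 1 and Corollary 1

Part 1 is immediate.

In part 2, Proposition 3 gives $\beta_{\mathcal G}(d)\le(\ln d)/k+O(1)$. Propositions 1 and 4 give $\alpha_{\mathcal G}(n)\ge(\ln n)/k-O(\ln\ln n)$. Inequality (2) supplies the other two bounds.

In part 3, Proposition 5 gives the statement about $\beta_{\mathcal G}$ and the bound $\alpha_{\mathcal G}(n)=\Omega(n)$. If the in-degrees are unbounded, $\mathcal G$ contains every dag in which only one node has parents. The sum (1) has at most $n-1$ nonzero terms, so one such dag has weight at least $C/(n-1)$. If the in-degrees are at most $D$, no member captures a set of size $D+2$. Proposition 1 then gives $\alpha_{\mathcal G}(n)=\infty$ for $n\ge D+2$.

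All these lower bounds come from Proposition 1, so they use only strictly positive binary distributions. The corollary follows from part 3 and Proposition 3. ■

### Proof of Proposition 6

1. Averaging the chain rule over all orderings gives $H(U)=\sum_sh_s$. Choose $s$ roots uniformly at random and make them the parents of every other node. The expected code length of this two-layer graph is $sh_0+(n-s)h_s$.

2. We use polynomial secret sharing [18]. Put $h_n=0$, and choose an integer $M\ge1$ such that all the numbers $M_j=M(h_{j-1}-h_j)$, $1\le j\le n$, are integers. Identify the variables with distinct elements of a finite field with $p$ elements. For each $j$, draw $M_j$ uniformly random polynomials of degree less than $j$, all independently. The value of a variable is the list of values of all $M$ polynomials at its field element, so $q=p^M$.

   A value of a random polynomial of degree less than $j$ is uniform given fewer than $j$ other values, and is determined by $j$ of them. Hence
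   $$H(x\mid S)=\sum_{j>|S|}M_j\ln p=h_{|S|}\ln q .$$

   Let $G$ be simple with in-degree $s$. Some node has $s$ parents, whose ancestor sets are disjoint and each contain a root. So $G$ has at least $s$ roots. Each root contributes $h_0$ to $L(G)$, and every node contributes at least $h_s$. Thus $L(G)\ge sh_0+(n-s)h_s$. ■

### Proof of Theorem 2

Let $W^*$ and $L^*$ be the optimal weight and code length among simple graphs, and put $g_s=h_0-h_s$. By Proposition 6,
$$C=\sum_{s=1}^{n-1}g_s,\qquad W^*\ge\max_s\,(n-s)g_s,$$
with equality in the second relation for the distributions constructed there.

1. These relations give $C\le\eta_{n-1}W^*$. Equality holds for $h_0=1$ and $g_s=1/(n-s)$, $s\ge1$. The bounds on $\beta_{\mathcal S}$ follow from (2) and Proposition 3.

2. Use units of $\ln q$. Then $g_s\le\min\{1,W^*/(n-s)\}$ and $W^*\le n$. If $W^*=0$, then $C=0$. Otherwise
   $$C\le\int_0^n\min\{1,W^*/t\}\,dt=W^*+W^*\ln(n/W^*)\le W^*+n/e.$$
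   For the converse, take $w=\lfloor n/e\rfloor$, $h_0=1$ and $g_s=\min\{1,w/(n-s)\}$ for $s\ge1$. Then $W^*\le w$, while
   $$C\ge\int_1^n\min\{1,w/t\}\,dt=w-1+w\ln(n/w)\ge2w-1.$$
   Hence $C-W^*\ge w-1\ge n/e-2$.

3. Put $\ell=L^*/h_0$, so that $0<\ell\le n$. Proposition 6 gives $h_s\ge h_0(\ell-s)_+/n$. Since $\sum_{s\ge1}(\ell-s)_+\ge\ell(\ell-1)/2$, we obtain
   $$\frac{H(U)}{L^*}\ge\frac1\ell+\frac{\ell-1}{2n}\ge\sqrt{\frac2n}-\frac1{2n}.$$
   For the converse, take $\ell=\lceil\sqrt{2n}\rceil$, $h_0=1$ and $h_s=(\ell-s)_+/(n-s)$ for $s\ge1$. Then $L^*\ge\ell$ and $H(U)=2+o(1)$. ■

### Proof of Proposition 7

In $G_i$, every node whose color is not $i$ is a root. Let $x$ have color $i$. If rule (a) was used, all parents of $x$ are roots of $G_i$, so their ancestor sets are disjoint.

If rule (b) was used, $x$ has exactly one parent of each color. Its earliest parent $y$ has color $i$, and the others are roots of $G_i$. They come after $y$ in the topological order, so none is an ancestor of $y$. Again the ancestor sets are disjoint, and $G_i$ is simple.

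Each node keeps all its parents in one $G_i$ and has none in the others. The weights therefore add up to $W(G_0)$. ■

### Proof of Proposition 8

Take the complete $K$-ary tree with levels $0,\dots,d$. Let $G_0$ make each node a child of all its proper ancestors in the tree. Define $\mu$ by choosing a uniformly random branch from the root to a leaf, and then the family of one of its $d$ nonroot nodes, also uniformly. The family of a node at level $i\ge1$ has probability $K^{-i}/d$.

Consider first the nodes $x$ whose families are captured by $G$ with head $x$. On any branch, these nodes and the root are pairwise adjacent in $G$. There are thus at most $\omega-1$ of them on each branch, and their families have total probability at most $(\omega-1)/d$.

If the family of $x$ is captured with another head $y$, then $y$ lies above $x$ in the tree and $x\in\Pi_G(y)$. A node $y$ at level $i<d$ accounts for at most $D$ such families, each of probability at most $K^{-i-1}/d$. Summing over the $K^i$ nodes of each of these $d$ levels gives at most $D/K$. ■

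### Proof of Theorem 3

Apply the Splitting Algorithm to an I-map $G_0$, for which $W(G_0)=C$. Proposition 7 gives $\gamma_{\mathcal S}(d,D)\le d$.

If we use $d+1$ colors instead, rule (a) always applies and every $G_i$ is a two-layer graph. Hence $\gamma_{\mathcal G}(d,D)\le d+1$ whenever $k(\mathcal G)\ge1$.

A class with arbitrarily large cliques contains every dag, so $\omega$ is finite when $k(\mathcal G)$ is. For simple graphs $\omega=2$. The lower bounds follow from Propositions 1 and 8 by letting $K\to\infty$. Since $n<2K^d$, the term $D/K$ also tends to zero when $D=o(n^{1/d})$. ■

### Proof of Proposition 9

Any $m$ nodes span at most $dm$ links, so every nonempty subgraph has a node of degree at most $2d$. Remove such nodes one at a time and color greedily in the reverse order. This uses at most $2d+1$ colors.

No member of $S_x$ has the color of $x$. Hence all parents in the output are roots, and the output is a two-layer graph.

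Finally, $\sum_xw_x\ge W(G_0)-n\varepsilon$. The sum over the chosen color class is at least $\sum_xw_x/(2d+1)$, and it exceeds $W(G)$ by at most $n\varepsilon$. The stated inequality follows. ■
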